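# How Much Can Equivariant Estimators Improve on the Natural Estimator of the Selected Guarantee Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of size $n\ge2$ are drawn from $k\ge 2$ exponential populations with unknown locations and a common unknown scale $\sigma$. The population with the largest sample minimum is selected, and its location is estimated under scaled squared error loss. We give a closed form affine and permutation equivariant estimator that dominates the natural estimator for all $k$ and $n$. For $k=2$ this answers a question of Masihuddin and Misra (2021). We then determine how much any dominating equivariant estimator can gain. Fix $k$, and let the differences between the locations be fixed multiples of $\sigma/n$. The largest relative reduction of risk at such a configuration has exact order $n^{-4k/(3k-1)}$. The largest weighted integral of the reduction over all configurations has exact order $n^{-2}$. For two populations the first order is $n^{-8/5}$, and we find both leading constants. We also show that no equivariant correction that only lowers the natural estimator can dominate it, although that estimator is biased upwards.

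*AMS 2010 Subject Classifications:* 62F07 · 62F10 · 62C15 · 62C20

*Keywords:* Estimation after selection; equivariance; inadmissibility; risk lower bound; two parameter exponential distribution.

## 1 Introduction

When several machines are tested and the most promising one is adopted, the same data are usually used to state its guarantee time. The quantity being estimated then depends on the data. Problems of this kind have been studied by, among others, Cohen and Sackrowitz (1982), Sackrowitz and Samuel-Cahn (1984), Vellaisamy (1992) and Hwang (1993). Here lifetimes from the $i$th machine, $i=1,\dots,k$, have density
$$\sigma^{-1}e^{-(x-\mu_i)/\sigma},\qquad x\ge\mu_i, \tag{1.1}$$
where the guarantee times $\mu_i\in\mathbb R$ and the scale $\sigma>0$ are unknown.

For known scales, estimation of the selected location was treated by Misra and Singh (1993), Arshad and Misra (2016) and Arshad and Abdalghani (2020). For unknown scale, the natural estimator applies to the selected population the best affine equivariant estimator of its location. Vellaisamy (2003) improved on it by means of differential inequalities, working with scale equivariant estimators.

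Masihuddin and Misra (2021) took $k=2$. They showed that the natural estimator is generalized Bayes and is admissible among linear equivariant estimators, and they found the minimax linear estimator. They also derived a sufficient condition for inadmissibility by the method of Brewster and Zidek (1974), but the natural estimator for the best population does not satisfy it. In discussing Vellaisamy's estimators, they left open whether there is a dominating estimator that is both affine and permutation equivariant.

We show that there is one for every $k$, and we find the limits of all such improvements. The loss being scaled squared error, let the *gain* of an estimator be $n^2$ times its reduction in risk. This is comparable to the relative reduction. Put $\theta_i=n\mu_i/\sigma$. For fixed $k$ and $\theta$, the largest gain at $\theta$ among equivariant estimators that are nowhere worse than the natural one has exact order $n^{-4k/(3k-1)}$. For $k=2$ it is asymptotic to
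$$\frac1{36}\Big(\frac{135}{4}\Big)^{4/5}n^{-8/5}\quad\text{if }\theta_1=\theta_2,\qquad \frac1{36}\Big(\frac{135}{8}\Big)^{4/5}n^{-8/5}\quad\text{if }\theta_1\neq\theta_2 .$$
Questions of the same type were studied by Rukhin (1987) for a normal variance and by Bickel (1983) for a normal mean. We know of no earlier bound of this kind for the present problem.

Section 2 sets up the problem. Section 3 gives the closed form improvement and shows that all linear estimators are inadmissible within the equivariant class. Section 4 bounds the gain of every dominating equivariant estimator, and Section 5 shows that the pointwise bound has the right order. Section 6 finds the constants for two populations. Section 7 lists what remains open.

## 2 Preliminaries and Formulation

The following notation is used throughout.

- $\nu=k(n-1)$, $c=1/(\nu+1)$, $q=(\nu+1)/k$ and $x_+=\max(x,0)$.
- $E,E_1,\dots,E_k$ are independent standard exponential variables.
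- $\mathcal X=\mathbb R^k/\mathbb R(1,\dots,1)$, and $[x]$ is the class of $x$. We give $\mathcal X$ Lebesgue measure in the coordinates $x_i-x_k$. This measure is permutation invariant.
- $\partial_i$ is the derivative along the $i$th unit vector $e_i$. A function is *symmetric* if it is permutation invariant.
- $T(x)=\sum_i(x_i-\min x)$ and $\operatorname{rg}(x)=\max x-\min x$. Both are functions on $\mathcal X$, and $T\ge \operatorname{rg}$.
- $\omega(x)=(1+T(x)/\nu)^{1-k}$ and $\|f\|_\omega^2=\int f^2\omega\,dx$.
- $\rho$ is the law of $[E_1,\dots,E_k]$, $\rho f=\int f\,d\rho$ and $\|f\|^2=\rho f^2$.
- $C$ is a positive constant that depends only on $k$, unless stated otherwise. Limits are taken as $n\to\infty$ with $k$ fixed.

The minimum of $k$ independent exponential variables of rate $a$ is exponential with rate $ka$. It is independent of their class in $\mathcal X$, which has density
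$$k^{-1}a^{k-1}e^{-aT(x)}. \tag{2.1}$$
In particular $\rho$ has density $e^{-T}/k$. The sets $\{T\le t\}$ and $\{\operatorname{rg}\le t\}$ have volumes $kt^{k-1}/(k-1)!$ and $kt^{k-1}$. Since $T$ is subadditive,
$$\omega(x)\le\omega(x+y)\,(1+T(y))^{k-1}. \tag{2.2}$$

Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent samples from (1.1), with $k,n\geq2$. Put
$$X_i=\min_jX_{ij},\qquad Y_i=nX_i,\qquad S=\sum_{i,j}(X_{ij}-X_i),\qquad Z=\max_iY_i .$$
Let $M$ be the index at which $Z$ is attained. The risk of an estimator $\delta$ of $\mu_M$ is $\mathbb E(\delta-\mu_M)^2/\sigma^2$. By sufficiency we consider only functions of $(Y,S)$. The natural estimator is
$$\delta_N=(Z-cS)/n .$$
For $k=2$ it is the estimator called $\delta_{k_2}$ by Masihuddin and Misra (2021).

From now on *equivariant* means affine and permutation equivariant. The equivariant estimators are
$$\delta_h=\delta_N+h/n,\qquad h=S\,\psi([Y]/S),$$
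with $\psi$ measurable and symmetric. Their risks $R(\theta,\delta_h)$ depend only on $[\theta]$, where $\theta_i=n\mu_i/\sigma$. We therefore take $\sigma=1$. Then $Y_i=\theta_i+E_i$, and $S$ is an independent gamma variable of shape $\nu$.

Write $U=Z-\theta_M=E_M$. The gain of $\delta_h$ is
$$G_h(\theta)=n^2\{R(\theta,\delta_N)-R(\theta,\delta_h)\}=L_h(\theta)-\mathbb E_\theta h^2,\qquad L_h(\theta)=2\,\mathbb E_\theta[h\,(cS-U)]. \tag{2.3}$$
The variable $U$ is independent of $S$, has density at most $k$, and satisfies $\mathbb EU^2\le2k$. Hence
$$1/(12k^2)\le n^2R(\theta,\delta_N)\le 2k+1,$$
so $G_h$ is the relative reduction of risk up to bounded factors. Our objects of study are
$$\mathcal C_n=\{h:\ G_h(\theta)\ge0\text{ for all }\theta\},\qquad \mathcal G_n(\theta)=\sup_{h\in\mathcal C_n}G_h(\theta).$$
For $h\in\mathcal C_n$, the triangle inequality gives $\mathbb E_\theta h^2\le4(2k+1)$ for all $\theta$.

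## 3 A closed form equivariant improvement

Define
$$D=\sum_i(Z-Y_i),\qquad H=S\,(1-D/S)_+^{\nu},\qquad p(\theta)=\mathbb E_\theta e^{-D}.$$
We use the coordinates
$$u=S+\sum_iY_i,\qquad r_i=u-kY_i .$$
The mean of the $r_i$ is $S$. Their minimum is $m=r_M=S-D$, so $H=m_+^\nu/S^{\nu-1}$. On $\{m>0\}$ put
$$\ell=[q\log r_1,\dots,q\log r_k],\qquad V=\frac Dm=\frac1k\sum_ie^{(\ell_i-\min\ell)/q}-1,\qquad J=\frac Hm=(1+V)^{1-\nu}.$$
We regard $V$ and $J$ as functions of $\ell\in\mathcal X$. For every symmetric $f$, the correction $h=Hf(\ell)$ gives an equivariant estimator.

In this section and in Section 5 we choose the representative of $[\theta]$ with $\sum\theta_i=0$. The density of $(Y,S)$ is then $s^{\nu-1}e^{-u}/\Gamma(\nu)$ on $\{y\ge\theta,\ s>0\}$. Therefore
$$\mathbb E_\theta[H\Phi]=\frac1{k^k\Gamma(\nu)}\int_{k\max\theta}^\infty e^{-u}\int_{B_u}m^\nu\,\Phi\,dr\,du,\qquad B_u=\prod_i(0,u-k\theta_i). \tag{3.1}$$

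Let $P$ be the Markov operator on $\mathcal X$ that picks an index $i$ uniformly at random and replaces $\ell_i$ by $\min\ell-E/k$. The first part of the next lemma is in the spirit of the $(U,V)$ method of Robbins (1988).

**Lemma 3.1.** *(i) For bounded measurable $f$, $\ \mathbb E_\theta[Hf(\ell)U]=c\,\mathbb E_\theta[Hm\,Pf(\ell)]$. Consequently, for bounded symmetric $f$,*
$$G_{Hf}(\theta)=\mathbb E_\theta\big[Hm\{2c\,(I-P+V)f-Jf^2\}\big]. \tag{3.2}$$

*(ii) We have*
$$\mathbb E_\theta[Hm]=\nu(\nu+1)p(\theta),\qquad \mathbb E_\theta[HD]\ge\tfrac{k-1}2\,\nu p(\theta),\qquad p(\theta)\ge k!\,k^{-k}e^{-k\max\theta}.$$

*Proof.* (i) On $\{M=i\}$ we have $U=k^{-1}\int_{r_i}^{u-k\theta_i}d\tilde r_i$. Let $\tilde r$ be $r$ with its $i$th coordinate replaced by $\tilde r_i$. In the inner integral of (3.1), the range of integration becomes $\tilde r\in B_u$, $0<r_i<\min\tilde r$. Substitute $r_i=t\min\tilde r$, drop the tildes and sum over $i$. This gives
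$$\int_{B_u}m^\nu fU\,dr=\frac1k\sum_i\int_{B_u}m^{\nu+1}\int_0^1t^\nu f(\ell^{i,t})\,dt\,dr,$$
where $\ell^{i,t}$ is $\ell$ with $\ell_i$ replaced by $\min\ell+q\log t$. If $t$ has density $(\nu+1)t^\nu$, then $-q\log t$ is distributed as $E/k$. So the right side equals $c\int_{B_u}m^{\nu+1}Pf\,dr$. Formula (3.2) follows from (2.3), since $S=m(1+V)$ and $H^2=HmJ$.

(ii) Integrating over $S=m+D$ for fixed $Y$ gives $\mathbb E[Hm]=\nu(\nu+1)p$ and $\mathbb E[HD]=\nu\,\mathbb E[De^{-D}]$. The density of $Y$ multiplied by $e^{-D}$ is $e^{-k\max y}$ on $\{y\ge\theta\}$. Split this set according to $M$ and $Z=z$, and write $z_j=z-\theta_j$. We obtain
$$p=\int_{\max\theta}^\infty e^{-kz}\Big(\prod_j z_j\Big)\sum_i\frac1{z_i}\,dz,\qquad \mathbb E[De^{-D}]=\int_{\max\theta}^\infty e^{-kz}\Big(\prod_j z_j\Big)\sum_{i\ne j}\frac{z_j}{2z_i}\,dz .$$
The bound on $p$ follows from $z_j\ge z-\max\theta$. Integration by parts gives $p=k\int e^{-kz}\prod_j z_j\,dz$. Since $\sum_{i\ne j}z_j/z_i\ge k(k-1)$, we get $\mathbb E[De^{-D}]\ge(k-1)p/2$. ∎

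**Theorem 3.1.** *For all $k,n\ge2$, the equivariant estimator*
$$\delta^*=\delta_N+\frac{k-1}{2n(\nu+1)^2}\,S\Big(1-\frac DS\Big)_+^{\nu}$$
*has smaller risk than $\delta_N$ at every parameter value. Its gain is at least $\frac14(k-1)^2\nu c^3p(\theta)$.*

*Proof.* Take $f\equiv\varepsilon>0$ in (3.2). Since $J\le1$, Lemma 3.1(ii) gives
$$G_{\varepsilon H}\ge2c\varepsilon\,\mathbb E[HD]-\varepsilon^2\mathbb E[Hm]\ge\varepsilon\nu p\,\{(k-1)c-\varepsilon/c\}.$$
Now put $\varepsilon=(k-1)c^2/2$. ∎

**Corollary 3.1.1.** *Every linear estimator $d_t=(Z-tS)/n$, $t\in\mathbb R$, is inadmissible within the equivariant class. For $k=2$, the minimax linear estimator is not minimax within the equivariant class.*

*Proof.* We have $\mathbb EU\ge\mathbb EZ-\max\theta\ge1$. The risk of $d_t$ is a quadratic in $t$ with minimum at $c\,\mathbb EU\ge c$. So $\delta_N$ dominates $d_t$ when $t<c$. When $t\ge c$, adding $\varepsilon H/n$ to $d_t$, with $\varepsilon$ as above, lowers $n^2R$ by
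$$G_{\varepsilon H}+2\varepsilon(t-c)\,\mathbb E[HS]\ \ge\ G_{\varepsilon H}.$$
This is bounded away from zero on compact subsets of $\mathcal X$.

For $k=2$ the minimax linear estimator has $t\ge c$. Its risk is strictly decreasing in $|\theta_1-\theta_2|$ beyond a finite point (Masihuddin and Misra, 2021, Theorem 4.1 and its proof). The correction therefore lowers the supremum of the risk strictly. ∎

**Remark 3.1.1.** Since $\mathbb EU\ge1>c\nu$, the natural estimator is biased upwards, and $\delta^*$ increases the bias. For $k=2$, the statistic $H$ is, up to a constant factor, the nonlinear term that is *subtracted* in the unbiased estimator of Masihuddin and Misra (2021, Theorem 3.1). Theorem 4.1(b) below shows that an upward correction cannot be avoided.

## 4 Limits on the improvement

We first find a prior whose Bayes rule is very close to $\delta_N$. It uses the self-decomposability of the exponential law (Gaver and Lewis, 1980) and a mixing distribution of the type used by Strawderman (1971). The limiting argument is that of Blyth (1951). Put
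$$\|\psi\|_*^2=\int_{\mathcal X}\psi^2(1+T)^{1-k}dw,\qquad \beta_n^2=\Big(1+\frac{2k}\nu\Big)^k\,\frac{k^2(k-1)^2\,k!}{2^{k-1}\nu^2}.$$
Note that $\beta_n\le C/n$, and that $\beta_n\sim1/n$ when $k=2$.

**Lemma 4.1.** *There is a function $\chi$ on $\mathcal X$, with $0<\chi\le k(k-1)\nu^{-2}$ and $\|\chi\|_*^2\le C\nu^{-k-3}$, such that every $h=S\psi([Y]/S)\in\mathcal C_n$ satisfies*
$$\|\psi-\chi\|_*\le\|\chi\|_*,\qquad \int G_h\,\omega\,d\theta+\nu^{k+1}\|\psi-\chi\|_*^2\le\beta_n^2,\qquad \int L_h\,\omega\,d\theta\le5\beta_n^2. \tag{4.1}$$

*Proof.* For $0<a<1$, let the $\theta_i$ be independent, each with mass $a$ at $0$ and density $(1-a)ae^{-at}$ on $t>0$. Let $\pi_a$ be the law of $[\theta]$. Given $Y_i=y$, the joint law of $(\theta_i,E_i)$ shows that $E_i$ is distributed as $\min\{y,E/(1-a)\}$. It also shows that the $Y_i$ are independent exponential variables of rate $a$.

Hence $\mathbb E[U\mid Y]=(1-e^{-(1-a)Z})/(1-a)$. Since $Z=\operatorname{rg}(Y)+\min Y$, averaging over $\min Y$ gives
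$$\mathbb E[U\mid [Y]]=\frac1{1-a}-\frac{ka\,e^{-(1-a)\operatorname{rg}(Y)}}{(1-a)(1-a+ka)} .$$

For $0\le\epsilon\le\frac12$ let
$$\pi^\epsilon=\int_0^1\pi_a\,a^{\epsilon-1}(1-a)^{\nu+1-\epsilon}\,da .$$
This measure is finite when $\epsilon>0$, so Fubini's theorem then applies to (2.3). Use (2.1) and substitute $w=[y]/s$, $\lambda=(1-a)s$, $\gamma=as$. As $d\lambda\,d\gamma=s\,da\,ds$, we get
$$\int G_h\,d\pi^\epsilon=\frac1{k\Gamma(\nu)}\iiint\lambda^{\nu+1-\epsilon}e^{-\lambda}\,\gamma^{k-2+\epsilon}e^{-\gamma(1+T(w))}\Big[2\psi\Big(c-\frac1\lambda+\frac{k\gamma e^{-\lambda \operatorname{rg}(w)}}{\lambda(\lambda+k\gamma)}\Big)-\psi^2\Big]d\lambda\,d\gamma\,dw .$$

Let $\chi_\epsilon(w)$ be the mean of $k\gamma e^{-\lambda\operatorname{rg}(w)}/\{\lambda(\lambda+k\gamma)\}$ under the two gamma laws appearing here. Put
$$\psi_\epsilon=c-\frac1{\nu+1-\epsilon}+\chi_\epsilon,\qquad A_\epsilon=\frac{\Gamma(\nu+2-\epsilon)\Gamma(k-1+\epsilon)}{k\Gamma(\nu)} .$$
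Then
$$\int G_h\,d\pi^\epsilon=A_\epsilon\int\{\psi_\epsilon^2-(\psi-\psi_\epsilon)^2\}(1+T)^{1-k-\epsilon}dw .$$
Replacing $\lambda+k\gamma$ by $\lambda$ and using $T\ge\operatorname{rg}$ gives
$$0<\chi_\epsilon\le\frac{k(k-1+\epsilon)}{(\nu+1-\epsilon)(\nu-\epsilon)}(1+\operatorname{rg})^{-(\nu+1-\epsilon)}. \tag{4.2}$$

Let $\epsilon\downarrow0$ with $n$ fixed, and write $\chi=\chi_0$. The constant part of $\psi_\epsilon$ is $O(\epsilon)$, while $\int(1+T)^{1-k-\epsilon}dw=O(1/\epsilon)$. By (4.2) and dominated convergence, $\int\psi_\epsilon^2(1+T)^{1-k-\epsilon}dw\to\|\chi\|_*^2$. Since $G_h\ge0$, Fatou's lemma yields
$$\int G_h\,d\pi^0+A_0\|\psi-\chi\|_*^2\le A_0\|\chi\|_*^2,\qquad A_0=\frac{\nu(\nu+1)(k-2)!}k . \tag{4.3}$$
This gives the first inequality in (4.1). By (4.2),
$$\|\chi\|_*^2\le\frac{k^2(k-1)^2}{\nu^4}\int(1+\operatorname{rg})^{-2\nu-k-1}dw\le\frac{k^2(k-1)^2k!}{2^{k-1}\nu^{k+3}} .$$

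Now keep only the part of $\pi_a$ on which all $\theta_i$ are positive, and use $e^{-a}\ge1-a$. This shows that $\pi^0$ dominates the measure with density
$$\frac1k\int_0^1a^{k-2}(1-a)^{\nu+k+1+T}da\ \ge\ \frac{(k-2)!}{k(\nu+2k+T)^{k-1}}\ \ge\ \frac{(k-2)!}{k(\nu+2k)^{k-1}}\,\omega .$$
Inserting these two estimates into (4.3) gives the second inequality.

The same substitution shows that $\int\mathbb E_\theta h^2\,d\pi^0=A_0\|\psi\|_*^2\le4A_0\|\chi\|_*^2$. Hence $\int\mathbb E_\theta h^2\,\omega\,d\theta\le4\beta_n^2$, and the third inequality follows. ∎

The next lemma converts integral bounds into pointwise bounds. Its proof uses the frequency splitting of Nash (1958).

**Lemma 4.2.** *Let $v$ be continuous with compact support on $\mathcal X$. Suppose that, for Lebesgue measure,*
$$\|v\|_{L^1}\le\beta^2,\qquad \Big\|\prod_{i=1}^k(1-\partial_i)v\Big\|_{L^2}\le\beta,$$
*where the derivatives are distributional. Then $\sup|v|\le C\beta^{4k/(3k-1)}$.*

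*Proof.* The dual space of $\mathcal X$ is $\{\xi\in\mathbb R^k:\sum\xi_i=0\}$. The symbol of the operator has modulus $\Lambda(\xi)=\prod_i(1+\xi_i^2)^{1/2}$. We claim that
$$\operatorname{vol}\{\Lambda\le t\}\le Ct^{(k-1)/k},\qquad t>0 .$$

By symmetry, assume $|\xi_1|\le\dots\le|\xi_k|$ and use $\xi_1,\dots,\xi_{k-1}$ as coordinates. Put $t_j=t/|\xi_1\cdots\xi_{j-1}|$. Then $\Lambda\le t$ forces $|\xi_j|\le t_j^{1/(k-j+1)}$ for every $j$. Integrating out $\xi_{k-1},\dots,\xi_j$ leaves at most $Ct_j^{(k-j)/(k-j+1)}$. This follows by downward induction on $j$, because for $d=k-j\geq1$,
$$\int_{|\xi_j|\le t_j^{1/(d+1)}}(t_j/|\xi_j|)^{(d-1)/d}\,d\xi_j=2d\,t_j^{d/(d+1)} .$$
The case $j=1$ is the claim.

Summing over dyadic shells gives $\int_{\Lambda>t}\Lambda^{-2}\le Ct^{-(k+1)/k}$. By Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\sup|v|\le C\big(t^{(k-1)/k}\beta^2+t^{-(k+1)/(2k)}\beta\big).$$
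Take $t=\beta^{-2k/(3k-1)}$. ∎

**Theorem 4.1.** *Let $k,n\ge2$ and $h\in\mathcal C_n$. Then:*

*(a) $\int G_h\,\omega\,d\theta\le\beta_n^2\le Cn^{-2}$.*

*(b) If $h\le0$ almost everywhere, then $h=0$ almost everywhere.*

*(c) For every $\theta$, $\ G_h(\theta)\le L_h(\theta)\le C\{n^2\omega(\theta)\}^{-2k/(3k-1)}$.*

*Proof.* Part (a) is contained in Lemma 4.1. That lemma also gives $\|\psi\|_*^2\le2\int\psi\chi(1+T)^{1-k}dw$. Since $\chi>0$, part (b) follows.

For (c), put $K_if(x)=\int_0^\infty f(x+te_i)e^{-t}dt$. These operators commute and satisfy $(1-\partial_i)K_i=I$. By (2.2), their norms on $L^2(\omega)$ are at most $C$. Define
$$F_0(x)=2c\,\mathbb E[S^2\psi(x/S)],\qquad F_i(x)=-2\,\mathbb E[S\psi(x/S)]\,\mathbf 1\{x_i=\max x\}.$$
Weighting the law of $E_i$ by $E_i$ turns it into the law of $E_i+E$. So (2.3) can be written as
$$L_h=K_1\cdots K_kF,\qquad F=F_0+\sum_{i=1}^kK_iF_i. \tag{4.4}$$

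A change of scale gives
$$\|s\psi(\cdot/s)\|_\omega^2\le s^2\max(s,\nu)^{k-1}\|\psi\|_*^2. \tag{4.5}$$
By Lemma 4.1, $\|\psi\|_*\le C\nu^{-(k+3)/2}$. Minkowski's inequality now shows that $\|F_i\|_\omega\le C/\nu$ for $0\le i\le k$, and hence $\|F\|_\omega\le C/\nu$. By (4.4), $L_h(\theta)=k^{-1}\int F(x)e^{-T(x-\theta)}dx$, so $L_h$ is continuous. Also $L_h\ge G_h\ge0$.

Fix $\theta$. Let $\zeta$ be a translate of a fixed smooth function of compact support, with $\zeta(\theta)=1$. By (2.2), $\omega\ge\omega(\theta)/C$ on the support of $\zeta$. Leibniz's rule gives
$$\prod_i(1-\partial_i)(\zeta L_h)=\sum_{A\subseteq\{1,\dots,k\}}(-1)^{|A|}\Big(\prod_{i\in A}\partial_i\Big)\zeta\cdot\Big(\prod_{i\in A}K_i\Big)F .$$
This identity and the last inequality in (4.1) show that Lemma 4.2 applies to $v=\zeta L_h$, with $\beta=Cn^{-1}\omega(\theta)^{-1/2}$. ∎

**Remark 4.1.1.** By Theorem 3.1, the order $n^{-2}$ in (a) is attained. Further, $T(\theta)/\nu\le2\max|\mu_i-\mu_j|/\sigma$. So (c) gives $\mathcal G_n(\theta)=O(n^{-4k/(3k-1)})$ uniformly on every set on which $\max|\mu_i-\mu_j|/\sigma$ is bounded.

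## 5 Estimators attaining the pointwise bound

By (3.2), we can prescribe the linear part of the gain by solving $(I-P+V)f=g$. We choose $g$ so that this part is a narrow bump, and we pay for the quadratic part with the gain of Theorem 3.1. In the three lemmas below, $n$ exceeds a constant depending on $k$.

**Lemma 5.1.** *(i) For bounded symmetric $g$, the equation $(I-P+V)f=g$ has a bounded symmetric solution.*

*(ii) If $f$ is bounded and $g=(I-P+V)f$, then $\|f\|\le C(\|g\|+\nu|\rho g|)$.*

*Proof.* From the formula for $V$,
$$cT\le V\le (T/q)e^{T/q}. \tag{5.1}$$

(i) The equation reads $f=(1+V)^{-1}(g+Pf)$. After one step of $P$ we have $T\ge E/k$, whatever the starting point. Hence $\sup P[(1+V)^{-1}]<1$, and the square of $(1+V)^{-1}P$ has norm less than one in the supremum norm. The Neumann series gives the solution.

(ii) We first show that $\rho$ is stationary for $P$. Take $\ell=(E_1,\dots,E_k)$. Its minimum is distributed as $E/k$ and is independent of $[\ell]$. So one step of $P$ can be realized by setting a uniformly chosen coordinate equal to zero. The result has the law of $(E_i-\min_jE_j)_i$, whose class has law $\rho$.

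Next we use the standard coupling for move-to-front chains. Start two copies from representatives with equal minima, and use the same indices and exponential variables in both. They coincide once every index has been chosen. So the signed measure $P^j(\ell,\cdot)-\rho$ has total mass in absolute value at most $2k(1-1/k)^j$. By the Cauchy–Schwarz inequality,
$$|P^jf-\rho f|^2\le2k(1-1/k)^j(P^jf^2+\rho f^2),$$
and therefore $\|P^jf-\rho f\|^2\le4k(1-1/k)^j\|f\|^2$.

Put $f^\circ=f-\rho f$. Then $f^\circ=\sum_{j\ge0}P^j(I-P)f$, so $\|f^\circ\|\le C\|(I-P)f\|$. Since $\|Pf\|\le\|f\|$ and $V\ge0$,
$$\tfrac12\|(I-P)f\|^2\le\rho\big(f\,(I-P)f\big)\le\rho(fg)\le\|f^\circ\|\,\|g\|+|\rho f|\,|\rho g| .$$
Integrating the equation gives $\rho(Vf)=\rho g$. By (5.1), $\rho V\ge1/(C\nu)$ and $\|V\|\le C/\nu$. Hence
$$|\rho f|\le C(\nu|\rho g|+\|f^\circ\|).$$
Combining these bounds with $|\rho g|\le\|g\|$ gives $\|f^\circ\|\le C(\|g\|+\sqrt\nu\,|\rho g|)$. The assertion follows. ∎

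**Lemma 5.2.** *For measurable $\varphi\ge0$ and every $\theta$, $\ \mathbb E_\theta[H^2\varphi(\ell)]\le C\nu^2p(\theta)\,\rho\varphi$.*

*Proof.* In (3.1), integrate first over $u$. Its range is $u>\max_i(r_i+k\theta_i)$, and this maximum is at least $m+k\max\theta$. Then use $dr=q^{1-k}m^{k-1}e^{T(\ell)/q}\,dm\,d\ell$. We get
$$\mathbb E_\theta[H^2\varphi]\le\frac{e^{-k\max\theta}\,\Gamma(\nu+k+1)}{k^kq^{k-1}\Gamma(\nu)}\int Je^{T/q}\varphi\,d\ell\le C\nu^2p(\theta)\int Je^{T/q}\varphi\,d\ell .$$
It remains to show that $Je^{T/q}\le Ce^{-T}$.

The numbers $r_i/m$ have geometric mean $Q=e^{cT}$ and arithmetic mean $1+V$, and one of them equals $1$. Thus $Q\le1+V$ and $Q^k\le\{k(1+V)\}^{k-1}$. When $\nu+1\ge k(k+1)$, it follows that
$$e^{T+T/q}=(Q^k)^{k+2}\,Q^{\nu+1-k(k+1)}\le C(1+V)^{\nu-1}=C/J. \qquad ∎$$

For a smooth symmetric function $b\ge0$ of compact support on $\mathcal X$, define
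$$g_b=\frac{e^T}{2\nu}\prod_{i=1}^k\Big(1+\frac1q+\partial_i\Big)b,\qquad \mathcal B_b(\theta)=2c\,\mathbb E_\theta[Hm\,g_b(\ell)].$$
Derivatives of $b$ integrate to zero, so
$$\rho g_b=\frac{(1+1/q)^k}{2k\nu}\int b\,d\ell. \tag{5.2}$$

**Lemma 5.3.** *We have $\mathcal B_b\ge0$ everywhere. Fix $\theta$, and let $b=b_n$ satisfy $b_n(-\theta)>0$ and have Lipschitz constant $o(\sqrt\nu\,b_n(-\theta))$. Then $\mathcal B_{b_n}(\theta)\ge(1-o(1))\,b_n(-\theta)$.*

*Proof.* We have $m^{\nu+1}e^{T(\ell)}=\prod_ir_i^q$ and $r_i\,\partial/\partial r_i=q\,\partial_i$. Therefore
$$m^{\nu+1}g_b=\frac1{2\nu q^k}\,\frac{\partial^k}{\partial r_1\cdots\partial r_k}\Big[b(\ell)\prod_ir_i^{q+1}\Big].$$
The function in brackets is homogeneous of degree $\nu+k+1$, and it vanishes near the faces of the orthant away from the origin. It thus extends to a $C^k$ function on the closed orthant that is zero on the faces. The integral of its mixed derivative over $B_u$ is its value at the far corner.

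By (3.1),
$$\mathcal B_b(\theta)=\frac{\Gamma(\nu+k+2)}{\nu(\nu+1)^{k+1}\Gamma(\nu)}\;\mathbb E\Big[\prod_i\Big(1-\frac{k\theta_i}{u}\Big)_+^{q+1}\,b\Big(\big[q\log(1-k\theta_i/u)\big]_i\Big)\Big],$$
where $u$ now has the gamma law of shape $\nu+k+2$. This is nonnegative, and the factor in front is at least $1$.

For fixed $\theta$ we have $q\log(1-k\theta_i/u)=-\theta_i+O_P(\nu^{-1/2})$. Since $\sum\theta_i=0$, the product tends to $1$ in probability. Fatou's lemma completes the proof. ∎

**Theorem 5.1.** *For every $k\ge2$ and every $\theta$, there are positive constants $C_1,C_2$, depending only on $k$ and $\theta$, such that*
$$C_1\,n^{-4k/(3k-1)}\le\mathcal G_n(\theta)\le C_2\,n^{-4k/(3k-1)},\qquad n\ge2 .$$

*Proof.* The upper bound is Theorem 4.1(c). Theorem 3.1 gives $\mathcal G_n(\theta)>0$ for every $n$, so for the lower bound we may take $n$ large.

Fix a smooth symmetric $\phi\ge0$ of compact support with $\phi(0)=1$. For a constant $\kappa>0$ to be chosen, put
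$$\eta=\nu^{-2/(3k-1)},\qquad b(\ell)=\kappa\,\eta^{2k}\sum_{\theta'}\phi\Big(\frac{\ell+\theta'}\eta\Big),$$
where $\theta'$ runs over the distinct permutations of $\theta$. With constants $C_\theta$ depending on $k$ and $\theta$,
$$\|g_b\|\le C_\theta\kappa\,\nu^{-1}\eta^{k+(k-1)/2}=C_\theta\kappa\,\nu^{-2},\qquad \nu\,\rho g_b\le C_\theta\kappa\,\eta^{3k-1}=C_\theta\kappa\,\nu^{-2}.$$
By Lemma 5.1, the equation $(I-P+V)f=g_b$ has a bounded symmetric solution with $\|f\|\le C_\theta\kappa\nu^{-2}$.

Take $h=H(f+\varepsilon)$, where $\varepsilon=\varepsilon_0\nu^{-2}$. By (3.2) and Lemmas 3.1(ii) and 5.2, at every parameter value,
$$G_h=\mathcal B_b+2c\varepsilon\,\mathbb E[HD]-\mathbb E[H^2(f+\varepsilon)^2]\ \ge\ \mathcal B_b+p\,\big\{\tfrac23\varepsilon-C\nu^2(\varepsilon+\|f\|)^2\big\}.$$
Choose $\varepsilon_0=1/(6C)$, and then $\kappa$ so small that $\|f\|\le\varepsilon$. The term in braces is then nonnegative. Hence $G_h\ge\mathcal B_b\ge0$, and $h\in\mathcal C_n$.

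Finally, $1/\eta\le\nu^{2/5}=o(\sqrt\nu)$. So Lemma 5.3 gives
$$G_h(\theta)\ge(1-o(1))\,\kappa\,\eta^{2k}=(1-o(1))\,\kappa\,\nu^{-4k/(3k-1)}. \qquad ∎$$

## 6 Exact constants for two populations

Let $k=2$, and identify $[x]$ with $x_1-x_2\in\mathbb R$. Then $T(x)=|x|$ and $\partial_1=-\partial_2=d/dx$, and symmetric functions are the even ones. The constants come from an extremal problem for the functional
$$\mathcal Q(v)=\int\Big(v+\frac14v''^{\,2}\Big)dx .$$

**Lemma 6.1.** *For $\eta>0$, let $v_\eta(x)=\eta y^3/9-y^4/12$, where $y=(\eta-|x|)_+$. Then $v_\eta$ is a nonnegative $C^2$ function with*
$$v_\eta(0)=\eta^4/36,\qquad \mathcal Q(v_\eta)=4\eta^5/135 .$$
*Every $v\ge0$ on $[-\eta,\eta]$ with $v''\in L^2$ satisfies*
$$\int_{-\eta}^\eta\Big(v+\frac14v''^{\,2}\Big)dx\ge\frac43\,\eta\,v(0)-\frac{\eta^5}{135}. \tag{6.1}$$

*Proof.* We have $v_\eta'(0)=0$ and $v_\eta''=2\eta y/3-y^2$. Direct integration gives $\int v_\eta=\eta^5/45$ and $\int v_\eta''^{\,2}=4\eta^5/135$. Integrating by parts twice on each side of $0$ gives
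$$\frac12\int_{-\eta}^\eta v_\eta''v''=-\int_{-\eta}^\eta v+\frac43\eta\,v(0)+\frac13\eta\{v(\eta)+v(-\eta)\}.$$
Now use $v(\pm\eta)\ge0$ and $\frac14v''^{\,2}\ge\frac12v_\eta''v''-\frac14v_\eta''^{\,2}$. ∎

**Theorem 6.1.** *Let $k=2$ and fix $\theta\in\mathbb R$. Put $N=1$ if $\theta=0$ and $N=2$ otherwise. Then*
$$\lim_{n\to\infty}n^{8/5}\,\mathcal G_n(\theta)=\frac1{36}\Big(\frac{135}{4N}\Big)^{4/5},\qquad \lim_{n\to\infty}n^2\sup_{h\in\mathcal C_n}\int G_h\,\omega=1 .$$

*Proof.* Define $\eta$ by $4N\eta^5/135=n^{-2}$. The first assertion is that $\mathcal G_n(\theta)\sim\eta^4/36$. Constants in this proof may depend on $\theta$.

*Upper bounds.* The upper bound in the second assertion is Theorem 4.1(a). For the first, let $\mathcal I$ be the union of the intervals of half-length $\eta$ centred at $\pm\theta$. For large $n$ it consists of $N$ disjoint intervals, and $\omega=1+o(1)$ on it. The estimates below are uniform over $h\in\mathcal C_n$.

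In (4.4), the Cauchy–Schwarz inequality gives $K_iF_i=O(1/\nu)$ on $\mathcal I$. Split $F_0$ according to $\psi=(\psi-\chi)+\chi$. The part coming from $\chi$ is at most $4/\nu$. By (4.5), the other part has $\|\cdot\|_\omega$ norm at most
$$2c\,\mathbb E[S^2\max(S,\nu)^{1/2}]\,\|\psi-\chi\|_*=(2+o(1))\,\nu^{3/2}\|\psi-\chi\|_*,$$
which is $O(1/\nu)$. Also $L_h''=L_h-F$ by (4.4), and $L_h=O(n^{-8/5})$ on $\mathcal I$ by Theorem 4.1(c). Since $\mathcal I$ has length $o(1)$, we obtain
$$\frac14\int_{\mathcal I}L_h''^{\,2}\le\nu^3\|\psi-\chi\|_*^2+o(n^{-2}).$$

For $t\in\mathcal I$, the density $\frac12e^{-|x-t|}$ of $[Y]$ is $O(\omega(x))$. By (4.5), $L_h(t)-G_h(t)=\mathbb E_th^2=O(n^{-2})$. The second inequality in (4.1) therefore yields
$$\int_{\mathcal I}\Big(L_h+\frac14L_h''^{\,2}\Big)\le(1+o(1))\,n^{-2}=(1+o(1))\,N\,\frac{4\eta^5}{135}.$$
Apply (6.1) on each of the $N$ intervals, recalling that $L_h$ is even and nonnegative. This gives $G_h(\theta)\le L_h(\theta)\le(1+o(1))\,\eta^4/36$.

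*Lower bounds.* Fix $0<\kappa\le1$ and a smooth even $\phi\ge0$ of compact support with $\mathcal Q(\phi)=(1-\kappa)\,4/135$. Put
$$b(\ell)=\eta^4\sum_{t\in\{\theta,-\theta\}}\phi\Big(\frac{\ell-t}\eta\Big).$$
Then $\mathcal Q(b)=(4(1-\kappa)+o(1))\,\nu^{-2}$. Here $g_b=e^{|\ell|}\{(1+1/q)^2b-b''\}/(2\nu)$, so
$$\sup|g_b|=O(\nu^{-9/5}),\qquad \int|g_b|\,d\ell=O(\nu^{-11/5}),\qquad \|g_b\|=O(\nu^{-2}).$$

Define
$$f_*=g_b+2\nu^{-2},\qquad g_1=\frac{Jf_*^2}{2c},\qquad g=g_b+g_1+\kappa\nu^{-3},$$
and let $f$ be the bounded even solution of $(I-P+V)f=g$. We show that $f$ is close to $f_*$.

We have $J\le1$, and $J\to e^{-|\ell|}$ locally uniformly. Together with (5.2), this gives
$$\rho g_b=\frac1{4\nu}\int b+o(\nu^{-3}),\qquad \rho g_1=\frac1{16\nu}\int b''^{\,2}+\nu^{-3}+o(\nu^{-3}).$$
Hence $\rho g=(2+o(1))\nu^{-3}$. By (5.1) and dominated convergence, $\nu\,\rho V\to1$. So also $\rho(Vf_*)=(2+o(1))\nu^{-3}$. Consider
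$$\tilde g=(I-P+V)(f-f_*)=g_1+\kappa\nu^{-3}+Pg_b-Vf_* .$$
Its mean is $\rho\tilde g=\rho g-\rho(Vf_*)=o(\nu^{-3})$.

For $k=2$, the transition law of $P$ has a Lebesgue density bounded by $2$. Thus $\sup|Pg_b|=O(\nu^{-11/5})$. Also $\|g_1\|=O(\nu^{-14/5})$ and $\|Vf_*\|=O(\nu^{-3})$. Therefore $\|\tilde g\|=o(\nu^{-2})$, and Lemma 5.1(ii) gives $\|f-f_*\|=o(\nu^{-2})$.

It follows that $\rho|f^2-f_*^2|=o(\nu^{-4})$. By (3.2) and Lemmas 3.1(ii) and 5.2,
$$G_{Hf}=\mathcal B_b+2\kappa\nu^{-2}p-\mathbb E[H^2(f^2-f_*^2)]\ \ge\ \mathcal B_b+(2\kappa-o(1))\,\nu^{-2}p, \tag{6.2}$$
where the $o(1)$ term is uniform over all parameter values. So $Hf\in\mathcal C_n$ for large $n$.

By mollifying $v_1$ and multiplying it by a constant, we can choose $\kappa>0$ and $\phi$ with $\phi(0)$ arbitrarily close to $1/36$. Lemma 5.3 and (6.2) then give $\mathcal G_n(\theta)\ge(1-o(1))\,\eta^4/36$.

For the second assertion, take $\phi=0$ and $\kappa=1$. The function $p$ does not depend on $n$, and $\int p=\int e^{-|x|}dx=2$. Since $\omega\uparrow1$, (6.2) gives $\int G_{Hf}\,\omega\ge(4-o(1))\nu^{-2}=(1-o(1))n^{-2}$. ∎

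## 7 Closing remarks

The natural estimator of the selected guarantee time is inadmissible within the equivariant class, for every number of populations and every sample size $n\geq2$. The room for improvement is nevertheless small. For fixed $k$, the best weighted total gain has order $n^{-2}$. Concentrating it near one configuration raises the gain there to order $n^{-4k/(3k-1)}$, and no further. The estimators that reach this order depend on the chosen configuration. They serve to show that the bound is sharp, whereas $\delta^*$ needs no such choice.

Three questions remain open. First, the leading constants have been found only for $k=2$. Second, the bounds concern equivariant estimators, and do not limit the gain at a single point of an estimator that favours a particular origin. Third, Corollary 3.1.1 shows that the minimax linear estimator for two populations is not globally minimax, but it does not determine the global minimax risk.
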